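# Computational Limits Of Dynamic Regression Parameter Learning Under Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with drifting coefficients, where the drift variances are unknown and each regressor may depend on earlier outputs. Such feedback affects neither the optimality of the Kalman filter nor the form of the likelihood, but the known finite sample guarantees for efficient variance estimation exclude it. We show that this restriction cannot be removed in general.

For every Boolean formula of logarithmic depth, we construct an efficient feedback rule under which a linear Gaussian system reveals the value of the formula on its own variances, and nothing else. It follows that estimating the variances is NP-hard even when the data determine them. Under a standard cryptographic assumption, no polynomial time predictor, proper or improper, approaches the Kalman filter, although logarithmic regret is statistically attainable. The same holds for learning a Gaussian from data that are missing at random.

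Finally, suppose that there are $n$ coefficients with polynomially bounded memory, and that their variances are known up to a factor $\kappa$. We give a learner of complexity $n^{O(\sqrt{\kappa}\log n)}$ that works under any feedback, and a matching statistical query lower bound.

## 1 Introduction

In a dynamic regression, one observes noisy inner products between known regressors $u_t\in\mathbb R^n$ and a hidden coefficient vector that moves over time. We use the model

$$X_{t+1}=\rho X_t+h_t,\tag{1}$$

$$Y_t=\langle X_t,u_t\rangle+z_t.\tag{2}$$

Here $X_0=0$, $|u_t|\le1$, and the noises $h_t\sim N(0,Q)$ and $z_t\sim N(0,1)$ are independent. The number $\rho\in[0,1]$ is known. The coefficients are random walks if $\rho=1$, and are mean reverting otherwise. The only unknown is $Q$, which sets the rate at which the Kalman filter should adapt each coefficient.

Kozdoba et al. (2022) treated the case $\rho=1$, $Q=\sigma^2I$, allowing an unknown observation variance and sub Gaussian noise. They gave an efficient estimator with error of order roughly $T^{-1/2}$, and expressed the bound through a spectrum determined by the regressors. They asked which features of the data govern the rate, and proposed general linear and nonlinear systems as the next goal. Their regressors are arbitrary, but are fixed before the noise is drawn.

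We make two remarks about this last condition. First, it fails in many uses of the model. In autoregressions with drifting coefficients, the regressors are past outputs (Primiceri, 2005). In adaptive control, bandits and sensor scheduling, they are chosen in response to past outputs. We refer to all of these situations as *feedback*.

Second, feedback appears to be harmless. The Kalman filter remains optimal (Chen et al., 1989). The likelihood is the function one would write down if the realized regressors had been fixed in advance. A Bayesian learner competes with the filter that knows $Q$ at a total cost of $O(n^2\log nT)$, under every feedback rule. One might therefore expect efficient methods to extend to feedback by a martingale argument.

We prove that they cannot. Our main result, Theorem 1, shows that feedback can make the system (1)–(2) compute. Let $Q$ be diagonal with two possible values for each variance, so that $Q$ encodes a string of bits. Given a formula $f$ of logarithmic depth in these bits, we construct a polynomial time feedback rule that does not know $Q$. Under this rule all outputs are independent, except that the last two are correlated, and the sign of their correlation is the value of $f$.

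This has the following consequences.

- **Prediction.** If factoring Blum integers is hard, every polynomial time predictor has regret at least $T/\mathrm{poly}(n)$ against the Kalman filter for mean reverting coefficients. For random walks the bound is $\sqrt T/\mathrm{poly}(n)$ (Theorem 2).
- **Estimation.** For random walk coefficients, finding the variances is NP-hard even when the data determine them (Theorem 3).
- **Missing values.** Under the same cryptographic assumption, a Gaussian cannot be learned efficiently from independent records with entries missing at random (Corollary 4).
- **The source of the difficulty.** Under feedback, the regressors alone do not determine the rate. For mean reverting coefficients, the computational cost is governed by the range $\kappa$ of possible variances. We give an algorithm and a statistical query lower bound with the same exponent $\sqrt\kappa\log n$ (Theorem 5).

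In all these results the model is correctly specified and the feedback rule is known to the learner. We are not aware of an earlier computational lower bound for learning noise variances in such a setting.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 describes the construction and states the results. Section 5 gives the two lemmas on which the construction rests. The remaining proofs are in the Supplementary Material.

## 2 Literature

The related work falls into three groups.

(i) *Estimation of noise variances.* The correlation methods of Mehra (1970), Bélanger (1974) and Duník et al. (2018), and the estimator of Kozdoba et al. (2022), use the fact that the second moments of the outputs are linear in the unknown variances. So does the finite sample theory of variance components and linear covariance models (Dicker and Erdogdu, 2017; Zwiernik et al., 2017; Ekvall and Bottai, 2025). This linearity requires a design that is independent of the noise.

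(ii) *Learning the Kalman filter.* Efficient learners are known for systems with a constant observation operator (Tsiamis and Pappas, 2020; Rashidinejad et al., 2020; Talebi et al., 2023; Ye et al., 2026). Several are improper, meaning that they predict well without identifying the system, and some reach polylogarithmic regret with unknown dynamics. Theorem 2 excludes an extension to observation operators chosen by feedback, even when the dynamics are known.

(iii) *Lower bounds.* Tsiamis and Pappas (2021) exhibit linear systems whose identification needs exponentially many samples. That obstacle is statistical, whereas our instances are statistically easy. Computational hardness is classical for automata (Kearns and Valiant, 1994) and hidden Markov models (Mossel and Roch, 2006), where the unknown transitions perform the computation. In (1) the transition is a known scalar and the coordinates never interact. For incomplete Gaussian data, Fotakis et al. (2021) give an efficient estimator of the mean when the observed sets form a convex, information preserving partition, and prove hardness for nonconvex sets. In Corollary 4 the observed sets are affine subspaces and the unknown is the covariance.

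Several ideas are borrowed. Formulas are converted to matrix products by the theorem of Barrington (1989), and its use for revealing only the value of a formula goes back to Kilian (1988). Our recursive joining of correlated pairs is modeled on entanglement swapping in quantum repeaters (Briegel et al., 1998). The upper bound in Theorem 5 follows the polynomial regression method (Kalai et al., 2008). Its lower bound uses the standard argument for parities (Kearns, 1998; Blum et al., 1994). The new step is Lemma 8, which multiplies unknown correlations by linear measurements without revealing the factors.

## 3 Notation

Absolute constants are written $c,C$ and may vary between occurrences. We put $v_t=\sum_{0\le i<t}\rho^{2i}$, so that $\mathbb E X_sX_t^\top=\rho^{t-s}v_sQ$ for $s\le t$.

**Feedback and regret.** A *feedback rule* chooses $u_t$ as a function of $Y_1,\dots,Y_{t-1}$ and of independent public randomness. It has no access to $Q$. A step is *idle* if $u_t=0$.

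Given the past and $u_t$, the output $Y_t$ has law $N(m_t,S_t)$, where $m_t$ and $S_t\ge1$ are computed by the Kalman filter with the true $Q$. A *predictor* outputs $\widehat Y_t$ from the same observations, without knowing $Q$. Its regret is

$$\mathrm{Reg}=\mathbb E\sum_{t\le T}\min\Big\{1,\frac{(\widehat Y_t-m_t)^2}{S_t}\Big\}.$$

This is at most the usual excess squared loss $\mathbb E\sum_t(\widehat Y_t-m_t)^2$, so our lower bounds apply to that loss too.

**The variances.** Fix $2\le\kappa\le\infty$, and set

$$\bar\sigma^2=\frac{1+1/\kappa}2,\qquad r_\kappa=\frac{1-1/\kappa}{1+1/\kappa}.$$

Group the state coordinates into pairs $(X^+,X^-)$, and divide the pairs into equal *pools* numbered $0,\dots,k$. For $\theta\in[-1,1]^k$, with $\theta_0=1$, let $Q_\theta$ be the diagonal matrix that gives each pair in pool $j$ the variances $\bar\sigma^2(1\pm r_\kappa\theta_j)$. At a vertex $\theta\in\{\pm1\}^k$, the two variances are $1$ and $1/\kappa$, in an order determined by $\theta_j$. Boolean values are written as signs, with $-1$ for true.

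**Words.** A *letter* of width $d$ is a matrix

$$V\,\mathrm{Diag}(\theta_{j_1},\dots,\theta_{j_d})\,V',$$

where the orthogonal matrices $V,V'$ and the indices are known. A *word* of length $L$ is a product $O(\theta)$ of $L$ letters. We always take $L\ge2$ to be a power of two.

**Computation.** Algorithms may be randomized. They receive real inputs to any requested number of bits, and must work however the last bit is rounded. We use the following standard assumption.

**Assumption A** (weak pseudorandom functions in $NC^1$). There are an efficiently samplable key $\theta\in\{\pm1\}^k$ and formulas $f_x$ of depth $O(\log k)$, constructible in polynomial time from a string $x$, with the following property. Given polynomially many independent uniform strings $x_i$, every polynomial time algorithm has advantage $o(1)$ in distinguishing the labels $f_{x_i}(\theta)$ from independent uniform signs.

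Assumption A holds if factoring Blum integers is hard, and also under the decisional Diffie–Hellman assumption (Naor and Reingold, 2004).

## 4 Overview of the approach

For fixed regressors and $s\le t$,

$$\mathbb E\,Y_sY_t=\rho^{t-s}v_s\langle u_s,Qu_t\rangle+\mathbf 1_{s=t},$$

so the data supply noisy linear equations in $Q$. Feedback can erase such equations.

To see how, let $(A_1,B_1)$ and $(A_2,B_2)$ be independent standard Gaussian pairs with correlation $r\theta$, where $\theta=\pm1$. Observe $B=(B_1,B_2)$, and then $\langle w,A\rangle$ for a unit vector $w$. The conditional mean of the second observation is $r\theta\langle w,B\rangle$. For a fixed $w$ this is informative about $\theta$. If $w$ is chosen orthogonal to $B$, the observation is $N(0,1-r^2)$ for both signs.

The same device lets us multiply hidden correlations. Call a centered Gaussian pair $(A,B)$ in $\mathbb R^d\times\mathbb R^d$ a *link*, with *label* $O$ and *strength* $r$, if

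$$\mathbb E AA^\top=\mathbb E BB^\top=I,\qquad \mathbb E AB^\top=rO.$$

Take two links with orthogonal labels $O,O'$, and observe the difference of their inner ends. The law of this observation does not involve the labels. Conditionally on it, the outer ends have a cross covariance proportional to $OO'$.

The outer ends also acquire means, which would reveal $O$ and $O'$ separately. We therefore do this with $d+1$ copies, and keep a linear combination in which the means cancel. The combination can be computed from the observations alone.

Algorithm 1 applies this step recursively. To *measure* $\langle u,X_t\rangle$ means to set $u_t=u/\sqrt\nu$ and record $\sqrt\nu\,Y_t$, which adds noise of variance $\nu$.

---

**Algorithm 1: Evaluating a word by feedback**

**Input:** a word of width $d$ and length $L$, unit vectors $a,a'\in\mathbb R^d$, and a time $t_0$.

1. Set $\nu=1/(128L^2)$ and $r=r_\kappa/(1+\nu)$. Stay idle up to time $t_0$.
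2. For each letter, designate $(d+1)^{\log_2L}$ independent links with that label and strength $r$, as in Lemma 9. Each letter starts as its own block.
3. Repeat $\log_2L$ times:
   - Pair the neighboring blocks. Divide the links of each pair into groups. A group has $d+1$ links $(A_i,B_i)$ from the left block and $d+1$ links $(A_i',B_i')$ from the right block.
   - In each group measure $B_i-A_i'$, one coordinate per step, obtaining $y_i\in\mathbb R^d$.
   - Choose a unit vector $w$ with $\sum_iw_iy_i=0$, and replace the group by
   $$(A'',B'')=\Big(1-\frac{r^2}{2+\nu}\Big)^{-1/2}\Big(\sum_iw_iA_i,\ \sum_iw_iB_i'\Big).\tag{3}$$
   - Merge the paired blocks, and replace $r$ by $r^2/(2+\nu-r^2)$.
4. One link $(A,B)$ remains. Measure $\langle a,A\rangle$ and then $\langle a',B\rangle$.

---

We call one run of the algorithm an *episode*.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds. Let $O(\theta)$ be a word of width $d\le5$ and length $L$, and put $\tau=C_0L^6$. Suppose that $\rho\ge1-1/\tau$, that $t_0\ge\tau$, and that each pool has at least $15L^4$ pairs.*

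*Then Algorithm 1 is a polynomial time feedback rule with $|u_t|\le1$ and at most $4L^4$ steps after $t_0$. For every $\theta\in\{\pm1\}^k$ its outputs are jointly Gaussian and centered, with variances that do not depend on $\theta$. All correlations between them vanish, except that of the last two outputs, which equals $\gamma\langle a,O(\theta)a'\rangle$. The number $\gamma$ is known, and*

$$\frac1\gamma\le\cosh\Big(\frac{2L}{\sqrt{\kappa-1}}+\frac14\Big).\tag{4}$$

*In particular, let $f$ be a formula of depth $D$, let $L=8\cdot4^D$, and let $\kappa\ge1+16L^2$. Then there is an episode whose last correlation is $\gamma'f(\theta)$, for a known $\gamma'\ge1/2$.*

Thus an episode is informative about $f(\theta)$, and yet its full transcript, including the regressors, can be generated from $f(\theta)$ alone.

**Theorem 2** (Prediction). *Under Assumption A there are a constant $C$ and dimensions $n=n(k)$, polynomial in $k$, with the following property. For every polynomial horizon $T\ge n^C$, and in each setting below, there is a polynomial time feedback rule such that every polynomial time predictor obeys the stated bound for all large $k$ and some $\theta\in\{\pm1\}^k$.*

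*(i) For some $\rho\le1-n^{-C}$ and $\kappa\le n^C$: $\ \mathrm{Reg}\ge T/n^C$.*

*(ii) For $\rho=1$ and $\kappa=\infty$: $\ \mathrm{Reg}\ge\sqrt T/n^C$.*

*Without the restriction on running time, regret $O(n^2\log(2nT))$ is attainable for every $0\preceq Q\preceq I$ and every feedback rule.*

The exponent $C$ does not depend on the horizon or the predictor. Hence (i) excludes every guarantee of the form $\mathrm{poly}(n,\kappa,\frac1{1-\rho})\,T^{1-c}$, and (ii) excludes $\mathrm{poly}(n,\log T)$.

For estimation a worst case assumption suffices. An *instance* consists of a family $Q_\theta$, a horizon and a feedback rule, all of polynomial size. Call it *conclusive* if there is a confidence set, not necessarily efficiently computable, with two properties:

- For every $\theta\in[-1,1]^k$, it contains $\theta$ with probability at least $0.99$.
- For every vertex $\theta$, its $\ell_\infty$ diameter is at most $1/10$ with probability at least $0.99$.

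So the data determine a vertex even for an observer who does not know that the parameter is one.

**Theorem 3** (Estimation). *Let $\rho=1$. Suppose that a polynomial time algorithm, on every conclusive instance and for every vertex $\theta$, returns $\widehat\theta$ with $|\widehat\theta-\theta|_\infty<1$ with probability at least $2/3$. Then $NP=RP$. This holds even if $\kappa$ is polynomially bounded.*

Feedback can also be limited to deciding which values are recorded. Suppose that entries of a random vector are revealed one at a time. Each entry is chosen using only the values already revealed and public randomness. The remaining entries are then missing at random in the sense of Rubin (1976), so likelihood inference may ignore the mechanism. We define regret as before, for a predictor that forecasts each revealed entry in turn.

**Corollary 4** (Missing values). *Under Assumption A, there are $2^k$ centered Gaussian laws, of dimension $\mathrm{poly}(k)$ and condition number $2^{O(k)}$, and a polynomial time mechanism as above, with the following property. On any polynomial number $M$ of independent records, every polynomial time predictor has regret at least $M/100$ under one of the laws, for all large $k$. An unrestricted predictor has regret at most $3k$.*

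By (4), a word of length $L$ leaves a polynomially large signal as long as $L$ is at most of order $\sqrt\kappa\log n$. The next result shows that no feedback rule does essentially better. A *statistical query* of tolerance $\delta$ returns the expectation of a chosen $[-1,1]$-valued function, up to an error $\delta$.

**Theorem 5** (Variances known up to a factor $\kappa$).

*(a) Let $2\le\kappa<\infty$, $I/\kappa\preceq Q\preceq I$, $\rho\le1-1/\tau$ and $0<\varepsilon<1$. There is a predictor that, under every feedback rule, satisfies*

$$\mathbb E\sum_{t\le T}(\widehat Y_t-m_t)^2\le\varepsilon T+\Lambda\log^2(2T),\qquad \Lambda=(2n)^{C\sqrt\kappa\log(2n\tau/\varepsilon)},$$

*and uses at most $\Lambda$ arithmetic operations per step.*

*(b) Let $k$ be large and $2\le\kappa\le k$. There are a family $Q_\theta$ as in (a) and a randomized episode, with $n$, $\tau$ and the episode length polynomial in $k$, for which the following holds. Put $\Lambda'=k^{c\sqrt\kappa\log k}$. Suppose that a learner makes at most $\Lambda'$ statistical queries of tolerance $1/\Lambda'$ to the law of the episode, and outputs a predictor. Then there are valid answers for which this predictor has regret at least $k^{-13}$ on a fresh episode, with probability $1-o(1)$ over a uniform vertex $\theta$.*

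When $\tau$ and $1/\varepsilon$ are polynomial in $n$, both bounds have the form $n^{\Theta(\sqrt\kappa\log n)}$. Part (b) is unconditional.

Finally, we record two ways in which the difficulty disappears.

**Proposition 6.**

*(a) Generate the regressors of an episode by running Algorithm 1 on an independent copy of the system, and apply them to the original system. Then every $\theta_j$ that occurs in a letter other than the first and last has an efficiently computable unbiased estimator with variance at most $CL^5$.*

*(b) Let $\rho=1$ and $0\preceq Q\preceq I$. Suppose that every $\ell$ consecutive regressors satisfy $\sum u_tu_t^\top\succeq\lambda I$. Then, under any feedback, a polynomial time estimator satisfies $\mathbb E\|\widehat Q-Q\|_{HS}\le\mathrm{poly}(n,\ell,1/\lambda)\,T^{-1/4}$.*

Part (a) shows that the same regressors pose an easy problem once their dependence on the noise is removed. For example, take the word $1\cdot\theta_1\cdot\theta_1\cdot1$ and repeat the episode on disjoint coordinates. With feedback, the two signs of $\theta_1$ produce identical data laws. Without it, regressors with the same law identify $\theta_1$ at the square root rate. Hence no function of the regressors alone can describe the rate in both situations.

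Part (b) concerns uniform observability, which Kozdoba et al. (2022) were able to dispense with. Under feedback it suffices for efficient estimation, and by Theorem 3 it cannot simply be dropped.

## 5 Properties of Links

The first lemma justifies step 3 of Algorithm 1. We state it after a standard fact that supplies the statistical upper bounds, proved in Section B.

**Lemma 7.** *Under any feedback rule, if $Q$ belongs to a known set of $2^k$ matrices, some predictor has regret at most $3k$. If only $0\preceq Q\preceq I$ is known, some predictor has regret at most $Cn^2\log(2nT)$.*

**Lemma 8** (Multiplication). *Let $(A_i,B_i)$ and $(A_i',B_i')$, $i\le d+1$, be independent links of strength $r$, with orthogonal labels $O$ and $O'$ respectively. Let $y_i=B_i-A_i'+\zeta_i$, with independent $\zeta_i\sim N(0,\nu I)$. Let $w=w(y)$ be a unit vector with $\sum_iw_iy_i=0$.*

*Then the $y_i$ are independent $N(0,(2+\nu)I)$ vectors. The pair (3) is independent of $y$, and is a link with label $OO'$ and strength $r^2/(2+\nu-r^2)$.*

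*Proof.* The first claim holds because $B_i$, $A_i'$ and $\zeta_i$ are independent. Given $y$, the pairs $(A_i,B_i')$ are independent and Gaussian. Gaussian conditioning gives

$$\mathbb E[A_i\mid y]=\frac{r\,Oy_i}{2+\nu},\qquad \mathbb E[B_i'\mid y]=-\frac{r\,O'^\top y_i}{2+\nu}.$$

Since the labels are orthogonal, it also gives

$$\mathrm{Cov}(A_i\mid y)=\mathrm{Cov}(B_i'\mid y)=\Big(1-\frac{r^2}{2+\nu}\Big)I,\qquad \mathrm{Cov}(A_i,B_i'\mid y)=\frac{r^2\,OO'}{2+\nu}.$$

Summing with weights $w_i$ cancels both means and leaves the covariances unchanged. The conditional law of (3) is therefore the stated link, for every value of $y$. ∎

When $\nu=0$, the reciprocal strength evolves by $x\mapsto2x^2-1$. After $L$ letters it equals $T_L\big(\frac{\kappa+1}{\kappa-1}\big)$, where $T_L$ is the Chebyshev polynomial. The reciprocal of this number is also the best relative error in approximating $1/x$ on $[1/\kappa,1]$ by a polynomial of degree $L-1$. This is why the two parts of Theorem 5 match.

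Lemma 8 is static, while the system gives one scalar per step and moves between steps. Treating the motion as a small error would leak information over many episodes. Instead, we read each coordinate of a link at a single predetermined time, and compensate for the motion exactly.

**Lemma 9** (Links from the state). *In the setting of Theorem 1, fix a letter $O_1(\theta)$. Assign a time in $(t_0,t_0+4L^4]$ to each coordinate of $A$ and $B$, so that all times of one end precede all times of the other.*

*Using at most $3d$ pairs, one can define each coordinate as a linear functional of the state at its assigned time, with two properties. The coefficient vectors have norm at most $C/\sqrt\tau$ and do not depend on $\theta$. For every $\theta\in[-1,1]^k$, the pair $(A,B)$ is a link with label $O_1(\theta)$ and strength $r_0=r_\kappa/(1+\nu)$.*

## 6 Conclusion And Future Work

Feedback leaves the Kalman filter and the likelihood of a dynamic regression unchanged, but it can make learning the variances as hard as learning Boolean formulas. An efficient finite sample theory for general systems must therefore restrict how the observation operators depend on the past, or assume a form of observability.

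The lower bounds have limits. They use specially designed feedback and a growing number of unknown variances. They do not show that ordinary autoregressions with drifting coefficients are hard, and deciding this is a natural next question. We also do not know whether $\sqrt T$ is the right order in Theorem 2(ii), or whether Corollary 4 holds with a polynomial condition number.

---

# Supplementary Material

## A Outline

Section B collects the facts about prediction that we need, and proves Lemma 7. Sections C and D prove Lemma 9 and Theorem 1. Theorems 2 and 3 are proved in Sections E and F, and Theorem 5 in Section G. Section H treats missing values, and Section I proves Proposition 6.

## B Bounds on Prediction, Lemma 7

We use the following observation several times. Let $X$ and $X'$ be two state paths on a common probability space, independent of the observation noise. Observe each through (2) with the same feedback rule, and let $P,P'$ be the laws of the data. Conditioning on both paths and applying the chain rule gives

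$$\mathrm{KL}(P\,\|\,P')\le\frac12\sum_t\mathbb E|X_t-X_t'|^2.\tag{5}$$

Steps that are always idle may be left out of the sum.

*Proof of Lemma 7.* Let $\bar P$ be the uniform mixture of the data laws of the $2^k$ candidates. Let $\bar p_t$ be its predictive law at time $t$, and let $\widehat Y_t$ be the median of $\bar p_t$. Pinsker's inequality for the event $\{Y_t\le\widehat Y_t\}$ gives

$$\mathrm{KL}\big(N(m_t,S_t)\,\|\,\bar p_t\big)\ge2\big(\Phi(1)-\tfrac12\big)^2\min\Big\{1,\frac{(\widehat Y_t-m_t)^2}{S_t}\Big\},$$

where $\Phi$ is the standard normal distribution function. The expected sum of the left sides is $\mathrm{KL}(P\|\bar P)\le k\log2$. Since $2(\Phi(1)-\frac12)^2>0.232$, the regret is at most $3k$.

For the second claim, couple two systems by writing $h_t=Q^{1/2}\xi_t$ and $h_t'=Q'^{1/2}\xi_t$. By (5), their divergence is at most $\frac12nT^2\|Q^{1/2}-Q'^{1/2}\|_{op}^2$. The square roots have a net of mesh $1/(nT)$ and size at most $(3nT)^{n^2}$. The mixture over this net satisfies $\mathrm{KL}(P\|\bar P)\le1+n^2\log(3nT)$, and the same argument applies. ∎

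**Lemma 10.** *Suppose that, given the past, $Y\sim N(m,S)$. Let $\widehat Y$ and $s\in\{\pm1\}$ be functions of the past. Then*

$$\mathbb E\big[(s-\operatorname{sgn}\widehat Y)\operatorname{sgn}Y\big]\le2\Big(\mathbb E\min\big\{1,(\widehat Y-m)^2/S\big\}\Big)^{1/2}.$$

*Proof.* The conditional mean of $\operatorname{sgn}Y$ has the sign of $m$, and absolute value at most $\min\{1,|m|/\sqrt S\}$. If $\widehat Y$ has the sign of $m$, the conditional expectation on the left is nonpositive. Otherwise $|m|\le|\widehat Y-m|$. Jensen's inequality completes the proof. ∎

We also use the classical identity

$$\mathbb E[\operatorname{sgn}Y\operatorname{sgn}Y']=\frac2\pi\arcsin\gamma\tag{6}$$

for a centered Gaussian pair with correlation $\gamma$. At $\gamma=1/2$ its value is $1/3$.

## C Proof of Lemma 9

Write $O_1=V\,\mathrm{Diag}(\theta_{j_1},\dots,\theta_{j_d})V'$. Take distinct pairs from the pools $j_1,\dots,j_d$, and collect their coordinates in vectors $X_t^+,X_t^-\in\mathbb R^d$. Put

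$$P_t=\frac{V(X_t^++X_t^-)}{\sqrt2},\qquad P_t'=\frac{V'^\top(X_t^+-X_t^-)}{\sqrt2}.$$

For $s\le t$, and with $K_{st}=\bar\sigma^2\rho^{t-s}v_s$,

$$\mathbb EP_sP_t^\top=\mathbb EP_s'P_t'^\top=K_{st}I,\qquad \mathbb EP_sP_t'^\top=\mathbb EP_tP_s'^\top=K_{st}\,r_\kappa O_1.\tag{7}$$

Suppose that $A$ is read first, at times $s_1,\dots,s_d$, and that $B$ is read at times $t_1,\dots,t_d$. The other order is symmetric. Define

$$\lambda_s=\frac{\rho^{s-t_0}\sqrt{v_{t_0}}}{\bar\sigma v_s},\qquad \mu_t=\frac{\rho^{t_0-t}}{\bar\sigma\sqrt{v_{t_0}}},$$

and set $\widetilde A(i)=\lambda_{s_i}P_{s_i}(i)$ and $\widetilde B(i)=\mu_{t_i}P'_{t_i}(i)$.

Since $\lambda_s\mu_tK_{st}=1$, we have $\mathbb E\widetilde A\widetilde B^\top=r_\kappa O_1$. By (7), distinct coordinates of the same end are uncorrelated, even though they are read at different times. Their variances are

$$\mathbb E\widetilde A(i)^2=\rho^{2(s_i-t_0)}\frac{v_{t_0}}{v_{s_i}},\qquad \mathbb E\widetilde B(i)^2=\rho^{-2(t_i-t_0)}\frac{v_{t_i}}{v_{t_0}}.$$

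These do not depend on $\theta$. The assumptions on $\rho$ and $t_0$ give $v_{t_0}\ge\tau/8$, and $v_{t_0}\le v_t\le v_{t_0}+4L^4$ at the times in question. All the variances are therefore at most $1+CL^4/\tau$. This is at most $1+\nu$ if $C_0$ is large.

For each of the $2d$ coordinates, take a further pair from pool $0$. Add a multiple of its coordinate $X^+$, at the assigned time, so that the variance becomes exactly $1+\nu$. The added terms are independent of each other and of $\widetilde A,\widetilde B$. Dividing by $\sqrt{1+\nu}$ gives the required link. All coefficient vectors have norm at most $C/\sqrt{v_{t_0}}\le C/\sqrt\tau$. ∎

## D Proof of Theorem 1

**Schedule.** Call the links of step 2 *leaves*. There are $L(d+1)^{\log_2L}\le L^4$ of them, so they can be placed on disjoint pairs. Each pass of step 3 makes one vector measurement for every two links, and divides the number of links by $2(d+1)\ge4$. The number of steps after $t_0$ is thus at most $\frac52\cdot\frac43L^4+2\le4L^4$.

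Each end of a link in the algorithm is a linear combination of ends of leaves, with scalar weights. The weights depend on the data, but the set of leaves involved does not. Each end of a leaf enters exactly one measurement, and the two ends of a leaf enter different measurements.

Assign to each coordinate of a leaf the time at which it is measured. In step 4, all coordinates of an end receive the same time. Lemma 9 now defines all the leaves in advance, as independent links. The quantity measured at time $t$ is a linear functional of $X_t$, with coefficients determined by earlier outputs. So the algorithm is a feedback rule, and it does not use $\theta$.

**Size of the regressors.** The factor in (3) is at most $\sqrt2$, and the functionals combined there have disjoint supports. All coefficient vectors therefore have norm at most $C\sqrt{L/\tau}$. Hence $|u_t|\le C\sqrt{L/(\tau\nu)}\le1$ for large $C_0$.

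For $w$ we take the normalized vector of signed maximal minors of the matrix $(y_1,\dots,y_{d+1})$. This is a Gaussian matrix of bounded size, so $w$ is defined almost surely. It can be computed to any polynomial number of bits in polynomial time, except with exponentially small probability.

**Law of the outputs.** Let $\theta$ be a vertex, so that all labels are orthogonal. By Lemma 8 and induction, the links present after each pass are independent of each other and of all outputs so far. Their labels are the products of the letters in their blocks.

The outputs of step 3 are consequently independent $N(0,(2+\nu)/\nu)$ variables. The last link is independent of them and has label $O(\theta)$. If its strength is $r$, the last two outputs have variance $(1+\nu)/\nu$ and correlation $\gamma\langle a,O(\theta)a'\rangle$, with $\gamma=r/(1+\nu)$.

**Strength.** Write the strength after $l$ passes as $1/\cosh\phi_l$, with $\phi_l\ge0$. Put $\delta=\sqrt{2\nu}=1/(8L)$. For $x\ge0$,

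$$(1+\nu)\cosh x\le\cosh\delta\,\cosh x\le\cosh(x+\delta).\tag{8}$$

Since $1/r_\kappa=1+2/(\kappa-1)\le\cosh(2/\sqrt{\kappa-1})$, inequality (8) gives $\phi_0\le2/\sqrt{\kappa-1}+\delta$. Next,

$$\cosh\phi_{l+1}=(2+\nu)\cosh^2\phi_l-1\le(1+\nu)\cosh2\phi_l,$$

so $\phi_{l+1}+\delta\le2(\phi_l+\delta)$. One more use of (8) yields $1/\gamma\le\cosh\big(L(\phi_0+\delta)\big)$, which implies (4).

**Formulas.** Barrington's theorem states the following. From a formula $f$ of depth $D$ and fan-in two, one can efficiently construct at most $4^D$ instructions $(j,\alpha,\beta)$, with $\alpha,\beta\in S_5$. An instruction selects $\alpha$ if $\theta_j=1$, and $\beta$ otherwise. The product of the selected permutations is the identity if $f(\theta)=1$, and a fixed five-cycle $\Pi$ if $f(\theta)=-1$.

Represent permutations by $5\times5$ matrices. A transposition has the form $V\,\mathrm{Diag}(-1,1,1,1,1)V^\top$. Replacing $-1$ by $\theta_j$ gives a letter that equals the identity if $\theta_j=1$, and the transposition otherwise. The permutation $\alpha^{-1}\beta$ is a product of at most four transpositions, and $\alpha$ can be absorbed into a letter. So each instruction takes at most four letters.

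Pad the word at both ends with identity letters, up to length $L=8\cdot4^D$. With $a=e_1$ and $a'=(e_1-\Pi^\top e_1)/\sqrt2$, we have $\langle a,O(\theta)a'\rangle=f(\theta)/\sqrt2$. If $\kappa\ge1+16L^2$, then (4) gives

$$\gamma'=\frac\gamma{\sqrt2}\ge\frac1{\sqrt2\cosh(3/4)}>\frac12.\qquad∎$$

## E Proof of Theorem 2

The final claim of the theorem is Lemma 7. For the lower bounds, choose $L$ large enough for all the formulas $f_x$ of Assumption A. Then $L$, $\tau=C_0L^6$ and $n_0=30(k+1)L^4$ are polynomial in $k$. Let $\theta$ be a random key.

The feedback rule runs $M$ rounds and is idle for any remaining steps. In round $i$ it draws a public string $x_i$, and runs the episode for $f_{x_i}$, which ends at time $t_i$.

**An ideal experiment.** Suppose first that each episode runs on a fresh copy of the system. By Theorem 1, the data can then be generated efficiently from the pairs $(x_i,f_{x_i}(\theta))$.

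If the labels are replaced by independent signs, $Y_{t_i}$ becomes symmetric given the past. Any predictor then has $\mathbb E[\operatorname{sgn}\widehat Y_{t_i}\operatorname{sgn}Y_{t_i}]=0$. So with the true labels, Assumption A gives

$$\frac1M\sum_i\mathbb E\big[\operatorname{sgn}\widehat Y_{t_i}\operatorname{sgn}Y_{t_i}\big]=o(1)$$

for every polynomial time predictor. Put $s_i=f_{x_i}(\theta)\operatorname{sgn}Y_{t_i-1}$ and

$$Z=\frac1M\sum_i(s_i-\operatorname{sgn}\widehat Y_{t_i})\operatorname{sgn}Y_{t_i}\in[-2,2].$$

By (6), $\mathbb EZ\ge1/3-o(1)$ in the ideal experiment.

Now suppose that, for every $\theta$, the real data are within total variation distance $1/48$ of the ideal data. Then $\mathbb EZ\ge1/4-o(1)$ in the real experiment. Applying Lemma 10 for each fixed $\theta$, and then Jensen's inequality, gives $\mathbb EZ\le2\sqrt{\mathrm{Reg}/M}$, with the regret averaged over $\theta$. Hence for large $k$ and some $\theta$,

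$$\mathrm{Reg}\ge M/100.\tag{9}$$

It remains to approximate fresh copies using a state of fixed dimension.

**(i) Mean reversion.** Take $n=n_0$, $\kappa=1+16L^2$ and $\rho=1-1/\tau$. Begin each round with $t_0=k\tau$ idle steps.

Resetting the state to zero at the start of every round gives the ideal experiment. At a step that is not idle, the reset changes the state by at most $e^{-k}|X_{\rm start}|$, where $X_{\rm start}$ is the real state at the start of the round. Since $\mathbb E|X_{\rm start}|^2\le n\tau$, inequality (5) bounds the divergence by $Tn\tau e^{-2k}=o(1)$. Rounds have polynomial length, so (9) proves (i).

**(ii) Random walks.** Take $\rho=1$ and $\kappa=\infty$. Use two copies of the $n_0$-dimensional system, so that every pair has a twin in the same pool. In each pair one coordinate is identically zero. The sum $W_t=X_t^++X_t^-$ is a standard random walk, and the pair equals $(W_t,0)$ or $(0,W_t)$. There are $n_0$ such walks in total.

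A round begins with $\Gamma$ idle steps, ending at a time $s_0$. At times $s=s_0+2,\dots,s_0+n_0+1$ we read the walks in turn. For this we use the regressor with entries $(s-s_0)^{-1/2}$ on the two coordinates of the pair. The rescaled output is

$$R=W_s+\sqrt{s-s_0}\,z_s.$$

For $t,t'\ge s$, the residual $\widetilde W_t=W_t-R$ has covariance $\min\{t,t'\}-s_0$. This is the covariance of a walk started from zero at time $s_0$.

For a pair and its twin, with readings $R$ and $R'$, choose a unit vector $(w,w')$ with $wR+w'R'=0$. Form a virtual pair as the combination of the two pairs with these weights. Its nonzero coordinate is

$$wW_t+w'W_t'=w\widetilde W_t+w'\widetilde W_t'.$$

Run the episode on the virtual pairs, with time origin $s_0$ and $t_0=\tau+n_0+1$. A virtual regressor corresponds to a real regressor of the same norm. The part of the round after $s_0$ has polynomial length $\ell$.

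Let $\omega$ consist of all the randomness except the process noise of the idle periods of length $\Gamma$. Let $R_i\in\mathbb R^{n_0}$ be the readings of round $i$, with $R_0=0$. The residuals within each round are functions of $\omega$. So, for fixed $\theta$, the data are a function of $(\omega,R_1,\dots,R_M)$. Moreover,

$$R_i-R_{i-1}=G_i+\Delta_i(\omega),$$

where the increments $G_i\sim N(0,\Gamma I)$ over the idle periods are independent of each other and of $\omega$. Each coordinate of $\Delta_i$ is the last residual of the previous round plus $R-W_{s_0}$. Thus $\mathbb E|\Delta_i|^2\le3n_0\ell$.

Deleting the terms $\Delta_i$ changes the law of $(\omega,R_1,\dots,R_M)$ by divergence at most $3Mn_0\ell/(2\Gamma)$. After the deletion the readings are independent of $\omega$, and the virtual systems are independent fresh copies. This is the ideal experiment, accompanied by readings that can be sampled without knowing $\theta$.

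With $\Gamma=1728Mn_0\ell$, Pinsker's inequality bounds the total variation distance by $1/48$. The rounds take $M(\Gamma+\ell)\le CM^2n_0\ell$ steps. We can therefore take $M\ge c\sqrt{T/(n_0\ell)}$, and (9) proves (ii). ∎

## F Proof of Theorem 3

By Valiant and Vazirani (1986), $NP=RP$ follows if one can find, in randomized polynomial time, the satisfying assignment of a CNF formula that has exactly one. Let $\varphi$ be such a formula on $k$ variables. Define

$$f_0=\varphi,\qquad f_j=\theta_j\wedge\neg\varphi\quad(1\le j\le k).$$

These formulas have depth logarithmic in the size of $\varphi$. The map $\theta\mapsto(f_0(\theta),\dots,f_k(\theta))$ is injective on the vertices. Choose $L$ as in Theorem 1, and set $\kappa=1+16L^2$.

The instance runs $J=CkL^8$ episodes for each formula $f_j$. It also runs $J$ episodes for each of the words $\theta_j\cdot\theta_j$, which have width one and length two. The episodes follow one another and use disjoint pairs, so they are independent. All sizes are polynomial.

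**The instance is conclusive.** Let $\theta\in[-1,1]^k$. In an episode for $\theta_j\cdot\theta_j$, the means in the proof of Lemma 8 still cancel. The product of the last two measurements has expectation $r_1\theta_j^2$, where $r_1\ge c$ is known, and it has bounded variance. These episodes therefore estimate $\theta_j^2$ with variance at most $C/J$.

Next, the data of a formula episode are a fixed function of its leaves and of the observation noise. By Lemma 9, the covariance of the leaves is affine in $\theta$, and its eigenvalues are at least $1-r_0\ge\nu/2$. The divergence between the laws of the leaves at $\theta$ and $\theta'$ is thus at most $CL^4\nu^{-2}|\theta-\theta'|_\infty^2$.

Take $\delta=c/L^4\le1/20$, with $c$ small. If $\theta$ is within $\delta$ of a vertex $\theta'$, their laws for one episode are within total variation distance $1/12$. By (6), the product of the last two outputs then has sign $f_j(\theta')$ with probability at least $7/12$.

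Define the confidence set as follows. If some estimate of $\theta_j^2$ is below $1-\delta/2$, return the whole cube. Otherwise, estimate each $f_j$ by a majority vote, and search for a vertex with these values. Return its $\delta$-neighborhood, or the whole cube if there is no such vertex.

By Chebyshev's inequality, with probability at least $0.995$ all estimates of the squares are within $\delta/4$. If $\theta$ is not within $\delta$ of a vertex, some $\theta_j^2$ is below $1-\delta$, and the whole cube is returned. If $\theta$ is within $\delta$ of a vertex, all the votes are correct with probability at least $0.995$, and the set contains $\theta$. If $\theta$ is itself a vertex, the set is its $\delta$-neighborhood. This proves both properties.

**Reduction.** At the satisfying assignment, $f_0$ is true, every other $f_j$ is false, and every $\theta_j^2$ equals one. These values are known without knowing the assignment. By Theorem 1 they suffice to generate the data. Running the assumed estimator and taking signs recovers the assignment with probability at least $2/3-o(1)$. ∎

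## G Proof of Theorem 5

**(a)** We first restrict the filter to blocks, and then approximate it by a polynomial in $Q$.

Divide time into blocks of length $b=\lceil8n\tau^3/\varepsilon\rceil$. Let $N(m_t',S_t')$ be the prediction of the Kalman filter that knows $Q$, but assumes a zero state at the start of the current block. Since $v_t\le\tau$, we have $S_t'\le2\tau$.

Given the observed past, the law of the data in a block is a mixture over the starting state $x$. By (5), the law with starting state $x$ has divergence at most $\tau|x|^2/2$ from the law with starting state zero. By convexity, the mixture has expected divergence at most $n\tau^2/2$. Also,

$$\mathrm{KL}\big(N(m,S)\,\|\,N(m',S')\big)\ge\frac{(m-m')^2}{2S'}.$$

The chain rule now gives

$$\mathbb E\sum_{t\in\text{block}}(m_t-m_t')^2\le2n\tau^3.\tag{10}$$

Let $y$ be the vector of outputs in the block before time $t$. The Kalman prediction has the form

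$$m_t'=g(Q)^\top\Sigma(Q)^{-1}y.$$

Here $\Sigma(Q)$ and $g(Q)$ are the covariance of $y$ and its covariance with $Y_t$, computed as if the realized regressors were fixed. Both are known affine functions of $Q$. With $\Sigma_0=\Sigma(I)$, they satisfy

$$\Sigma(Q)\succeq I,\qquad \Sigma_0/\kappa\preceq\Sigma(Q)\preceq\Sigma_0,\qquad |g(Q)|\le\tau\sqrt b.$$

Define a polynomial $p$ of degree $q-1$ by

$$1-xp(x)=T_q\Big(\frac{\kappa+1-2\kappa x}{\kappa-1}\Big)\Big/\,T_q\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

On $[1/\kappa,1]$ this has absolute value at most $\delta=2e^{-2q/\sqrt\kappa}$. Put

$$m_t''=g(Q)^\top p\big(\Sigma_0^{-1}\Sigma(Q)\big)\,\Sigma_0^{-1}y.$$

The symmetric matrix $\Sigma(Q)^{-1}-p(\Sigma_0^{-1}\Sigma(Q))\Sigma_0^{-1}$ lies between $\pm\delta\,\Sigma(Q)^{-1}$. Hence $|m_t''-m_t'|\le\delta\tau\sqrt b\,|y|$.

Since $|Y_s|\le|X_s|+|z_s|$, we have $\mathbb E|y|^2\le Cbn\tau$. Taking $q=\lceil C\sqrt\kappa\log(2n\tau/\varepsilon)\rceil$ makes $\mathbb E(m_t''-m_t')^2\le\varepsilon/4$. Together with (10),

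$$\mathbb E\sum_{t\le T}(m_t''-m_t)^2\le\varepsilon T+4n\tau^3.\tag{11}$$

Now $m_t''$ is a polynomial of degree at most $q$ in the entries of $Q$. Write it as $\langle\vartheta,\psi_t\rangle$, where $\vartheta$ lists the $N\le(n^2+1)^q$ monomials. Then $|\vartheta|^2\le N$. The coefficient vector $\psi_t$ is known before $Y_t$ is seen, and can be computed in $\mathrm{poly}(N,b)$ operations. The coefficients of $p$ are at most $C^q$, so $|\psi_t|\le(Cn\tau b)^{Cq}\max_s|Y_s|$.

Use the forecaster of Vovk (2001) and Azoury and Warmuth (2001),

$$\widehat Y_t=\psi_t^\top\Big(I+\sum_{s\le t}\psi_s\psi_s^\top\Big)^{-1}\sum_{s<t}Y_s\psi_s.$$

For every data sequence it satisfies (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8)

$$\sum_t(\widehat Y_t-Y_t)^2-\sum_t(m_t''-Y_t)^2\le|\vartheta|^2+N\max_tY_t^2\,\log\Big(1+\sum_t|\psi_t|^2\Big).$$

The expectation of the left side is $\mathbb E\sum_t[(\widehat Y_t-m_t)^2-(m_t''-m_t)^2]$. Gaussian tail bounds give $\mathbb E\max_tY_t^4\le C(n\tau\log2T)^2$. So the right side has expectation at most $\mathrm{poly}(N,b)\log^2(2T)$. Combining this with (11) proves (a).

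**(b)** Let $L$ be the power of two in $[\sqrt\kappa\log k,\,2\sqrt\kappa\log k)$, and let $\rho=1-1/\tau$ with $\tau=C_0L^6$. For large $k$ we have $L\le k^{2/3}$, so $N=\binom kL\ge k^{L/3}$.

The episode draws a uniform set $x$ of $L$ indices, and evaluates the width one word $\chi_x(\theta)=\prod_{j\in x}\theta_j$. By (4), $\gamma\ge k^{-6}$. Let $\mathbb E_0$ refer to the episode in which $\chi_x(\theta)$ is replaced by an independent uniform sign.

By Theorem 1, every query $\psi$ satisfies

$$\mathbb E_\theta\psi-\mathbb E_0\psi=\frac1N\sum_x\psi_x\,\chi_x(\theta)$$

for some numbers $|\psi_x|\le1$. The functions $\chi_x$ are orthonormal on the vertices. The difference therefore exceeds $N^{-1/4}$ in absolute value for at most a fraction $N^{-1/2}$ of the vertices.

Fix the learner's randomness. Answer each query with $\mathbb E_0\psi$ whenever this is valid. For all but a fraction $N^{-1/4}$ of the vertices, this answer is valid with tolerance $N^{-1/4}$ for all of the first $N^{1/4}$ queries. On these vertices the learner outputs one and the same predictor.

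Apply the bound once more, to the function $\operatorname{sgn}\widehat Y\operatorname{sgn}Y$ of the last step. Its mean under $\mathbb E_0$ is zero. For all but a fraction $o(1)$ of the vertices, Lemma 10 and (6) then give

$$2\sqrt{\mathrm{Reg}}\ge\frac{2\gamma}\pi-N^{-1/4}\ge\frac\gamma2.$$

Thus $\mathrm{Reg}\ge k^{-12}/16\ge k^{-13}$. Since $N^{1/4}\ge k^{L/12}$, the claim holds with $c=1/12$. ∎

## H Missing Values, Corollary 4

We implement a regressor by choosing which entries to reveal. Take the system and the episode for $f_x$ from Section E, with $\rho=1$, $\kappa=1+16L^2$ and $t_0=\tau$. Each record is built from an independent copy of the system.

Let $\mathcal D=\{\pm2^{-l}e_j:0\le l\le k,\ j\le n\}$. For every time $t$ of the episode after $t_0$, and every $v\in\mathcal D$, take an independent mask $G_{t,v}\sim N(0,4^k)$. The record has the entries

$$G_{t,v},\qquad G_{t,v}-\langle v,X_t\rangle,\qquad \sum_{v\in\mathcal D}G_{t,v},$$

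each with added independent Gaussian noise of variance $1/(|\mathcal D|+1)$. This is a centered Gaussian vector of polynomial dimension and condition number $2^{O(k)}$.

The mechanism draws a public string $x$ and runs Algorithm 1. When the algorithm requests $u_t$, the mechanism uses binary expansions to find $I\subset\mathcal D$ such that

$$\widetilde u_t=\sum_{v\in I}v\qquad\text{satisfies}\qquad|\widetilde u_t-u_t|\le\sqrt n\,2^{-k}.$$

It reveals the second entry for each $v\in I$, and the first entry for each $v\notin I$. Call these values $R_{t,v}$. It then reveals the third entry and subtracts $\sum_vR_{t,v}$. The masks cancel, leaving

$$Y_t=\langle\widetilde u_t,X_t\rangle+z_t$$

with a fresh $z_t\sim N(0,1)$. This value is passed to the algorithm. Every choice depends only on $x$ and on values already revealed.

Given $x$, the state path and the added noises, the outputs $Y_t$ are determined. Each $R_{t,v}$ is then $G_{t,v}$ plus a shift, and these shifts have polynomially bounded second moments. Removing them changes the law by divergence at most $\mathrm{poly}(k)4^{-k}$. Replacing $\widetilde u_t$ by $u_t$ has the same cost, by the argument for (5).

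So the $M$ incomplete records are within total variation distance $o(1)$ of data that can be generated from the ideal experiment of Section E and independent masks. A prediction of the last revealed entry of a record gives a prediction of its last output, with the same error. The conditional law of this entry is Gaussian, so Lemma 10 applies. The argument for (9) now gives regret at least $M/100$.

The upper bound $3k$ follows from the proof of Lemma 7. ∎

## I Proof of Proposition 6

**(a)** Condition on the regressors, which are now independent of the leaves. Fix a letter $O_i$ other than the first and last.

One end of each of its leaves enters a measurement of the first pass, with weight $\pm1$. The other end enters a measurement of a later pass. Fix such a later measurement $y'$. By (3), the squared weights in $y'$ of the leaves of this letter sum to at least one. So some leaf has a known weight $\omega$ with $\omega^2\ge L^{-4}$.

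Let $y$ be the first pass measurement of this leaf. Only one other leaf enters $y$. Its remaining end belongs to the opposite end of the link (3), and so does not enter $y'$. Hence $\mathbb E\,yy'^\top$ equals $\pm\omega r_0O_i(\theta)$ or its transpose, with a known sign.

The matrices $V,V'$ of the letter are known. A product of one linear function of $y$ and one of $y'$ is therefore an unbiased estimator of $\theta_j$. We have $\mathrm{Cov}(y)\preceq3I$, $\mathrm{Cov}(y')\preceq CL\,I$ and $r_0\ge1/4$. Its variance is thus at most $CL/\omega^2\le CL^5$.

**(b)** We may assume $T\ge2\ell$. Let $\widehat X_t$ be the least squares estimate from the $\ell$ observations starting at time $t$, and put $\widehat X_0=0$. For every realization of the regressors,

$$|\widehat X_t-X_t|\le\frac1\lambda\sum_{s=t}^{t+\ell-1}\big(|X_s-X_t|+|z_s|\big).$$

The right side does not involve the feedback. Its second moment is at most $K^2$, with $K=\mathrm{poly}(n,\ell,1/\lambda)$. Set $b=\lfloor\sqrt{T/2}\rfloor$ and

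$$\widehat Q=\frac1{b^2}\sum_{i=1}^b\big(\widehat X_{ib}-\widehat X_{(i-1)b}\big)\big(\widehat X_{ib}-\widehat X_{(i-1)b}\big)^\top.$$

The true increments are independent $N(0,bQ)$ vectors. With them in place of the estimates, the expected error would be at most $n\sqrt{2/b}$. By the Cauchy–Schwarz inequality, using the estimates adds at most $(4K\sqrt{nb}+4K^2)/b$. Since $b$ has order $\sqrt T$, the claim follows. ∎
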